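# Statistical and Computational Limits of Nonlinear Regression on Sparse Functional Principal Component Features

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately a scalar outcome can be predicted when it depends nonlinearly on a few functional principal component scores and the eigenfunctions are unknown. The regression function has smoothness $\nu\ge1$ and involves $d$ scores, located anywhere among the first $s$ scores of several arbitrarily dependent curves. Up to logarithmic factors, the minimax squared error from $n$ subjects is $n^{-2\nu/(2\nu+d)}+s/n$. Any fit that retains a bounded number of estimated scores pays $s^2/n$ in place of $s/n$. We construct a kernel machine that runs in polynomial time and attains the minimax rate plus $(s^2/n)^\nu$. We prove that no polynomial-time estimator improves the resulting exponent, unless worst-case lattice problems have polynomial-time quantum algorithms. Thus, components of order nearly $n$ can be learned in principle, whereas efficient methods lose every polynomial rate at order $\sqrt n$. The same barrier applies to the selection of functional predictors.

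**Keywords:** functional principal component analysis; kernel machine; minimax rate; feature selection; statistical–computational gap; continuous learning with errors

## 1. Introduction

Accelerometers and similar devices produce several long, correlated curves per subject. A health outcome may depend on a feature of these curves that accounts for little of their variance. With this in mind, Naiman and Song (2022) [1] proposed functional kernel machine regression (FKMR). It extracts many functional principal component (FPC) scores from each curve, enters them into a non-additive regression function, and uses a sparse group penalty to decide which curves and scores remain. In one of their simulations, the ninth component matters and the first does not.

The theory in [1] treats the scores as observed. In practice they are estimated, and the estimates deteriorate with the order of the component. This raises three questions:

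- How far down the spectrum can a relevant component lie and still be learned?
- Is selecting a few estimated scores the right way to learn it?
- Can the best procedure be computed?

We answer all three. Let $\delta_n=n^{-2\nu/(2\nu+d)}$, the rate that would be optimal if the $d$ relevant scores were observed. Table 1 summarizes the results.

**Table 1.** Optimal squared prediction error, capped at one, when the relevant scores have order at most $s$. The first and third rows are sharp up to logarithms. The second is sharp in the exponent of $n$, under a standard lattice assumption.

| Estimators | Optimal rate |
|---|---|
| All | $\delta_n+s/n$ |
| Polynomial time | $\delta_n+s/n+(s^2/n)^\nu$ |
| Using a bounded number of estimated scores | $\delta_n+s^2/n$ |

Three lines of earlier work bear on these results.

### 1.1. Regression on FPC Scores

In functional linear models with decaying coefficients, regression on the leading estimated scores is minimax optimal [2,3]. Müller and Yao (2008) [4] introduced additive models in the scores, and Zhu, Yao, and Zhang (2014) [5] added component selection. Wong, Li, and Zhu (2019) [6], the closest statistical work, obtained convergence rates for an additive estimator with a diverging number of estimated scores. Bing, He, and Wang (2025) [7] proved minimax optimality of kernel ridge regression on leading components in factor models. We are not aware of matching bounds for a non-additive function of high-order scores, or of a computational lower bound for regression on FPC scores.

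### 1.2. Estimated Eigenfunctions

Jirak and Wahl [8] gave sharp relative perturbation bounds for individual eigenfunctions. Under polynomial eigenvalue decay, these apply up to order $\sqrt n$, apart from logarithms. Yan and Yao (2026) [9] developed minimax theory for eigenfunctions of diverging order from discretely observed curves.

We need a different kind of statement, valid up to order nearly $n$: a true score is close to the span of the estimated scores with neighboring indices. Our proof uses weighted perturbation norms in the manner of [8,10], together with the concentration inequality of Koltchinskii and Lounici [11]. A similar spreading of eigenvectors is known in random matrix theory [12].

### 1.3. Computational Limits

Conditional gaps between statistical and computational limits are known for sparse principal component detection [13] and for Gaussian single-index models [14]. Bruna, Regev, Song, and Tang (2021) [15] introduced continuous learning with errors (CLWE) and reduced worst-case lattice problems to it. Song, Zadik, and Bruna (2021) [16] used CLWE to show that a periodic function of one unknown projection is hard to learn.

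We borrow their periodic link. The added difficulty here is that the projection is an eigenfunction, so the curves themselves carry information about it. We hide a CLWE instance in a rotation too small for the curves to reveal, and we construct an estimator that matches the resulting bound.

Section 2 gives the model and the estimator, and Section 3 the algorithm. Section 4 states the main results, Section 5 illustrates them, and Section 6 concludes. Appendix A contains the proofs, and Appendix B discusses the model of computation.

## 2. Model and Estimation

Let $Z=(Z^1,\dots,Z^p)$ be centered, square-integrable random elements of $L^2(\mathcal T)$. Let $\Sigma^\ell$ be the covariance operator of $Z^\ell$, with eigenvalues $\varsigma_1^\ell\ge\varsigma_2^\ell\ge\cdots\ge0$ and eigenfunctions $\phi_k^\ell$. When $\varsigma_k^\ell>0$, the standardized score is $\xi_k^\ell=\langle Z^\ell,\phi_k^\ell\rangle/\sqrt{\varsigma_k^\ell}$. We observe independent copies of $(Z,y)$, where

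$$
y=f(Z)+\epsilon,\qquad f(Z)=h(\mathbf z_S),\qquad \mathbf z_S=(\xi_{k_1}^{\ell_1},\dots,\xi_{k_d}^{\ell_d})^\top ,\tag{1}
$$

and $\epsilon\sim N(0,1)$ is independent of $Z$. The list $S=((\ell_a,k_a))_{a\le d}$, which may contain repetitions, is unknown. So are $h$ and the law of $Z$. As in the theory of [1], we omit scalar covariates.

Fix $d\ge1$, $\nu\ge1$ and $A\ge2$, and suppose that $p\le n^A$ and $d\le s\le n$. Put $R=\lceil\nu\rceil$ and $L=\log n$.

**Assumption 1.** *For all $\ell$ and $v$, $\mathbb E\exp\langle Z^\ell,v\rangle\le\exp(A\langle v,\Sigma^\ell v\rangle/2)$.*

**Assumption 2.** *For all $\ell$ and $k$, $\varsigma_k^\ell-\varsigma_{k+1}^\ell\ge\varsigma_k^\ell/(Ak)$ and $\sum_{j>k}\varsigma_j^\ell\le Ak\varsigma_k^\ell$.*

**Assumption 3.** *Each $k_a\le s$, and $\varsigma_{k_a}^{\ell_a}>0$. The partial derivatives of $h$ of orders $0,\dots,R-1$ are bounded by one on $\mathbb R^d$. Those of order $R-1$ are Hölder continuous with exponent $\nu-R+1$ and constant one.*

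For suitable $A$, Assumption 2 covers both polynomial and geometric decay. The scores need not be independent, and the dependence among the $p$ curves is unrestricted.

Let $\mathcal P$ be the class of models satisfying Assumptions 1–3. For a function $g$ of $Z$, write $\|g\|^2=\mathbb E\,g(Z)^2$, where the expectation is over a new subject and the data are held fixed. The worst-case risk is

$$
\mathcal R(\hat f)=\sup_{\mathcal P}\mathbb E\|\hat f-f\|^2 .
$$

Positive constants $c,C$ depend only on $(d,\nu,A)$, and all statements are for sufficiently large $n$. We write $x\lesssim x'$ if $x\le CL^Cx'$.

Our estimators split the sample in half. In describing and analyzing them we call the total size $2n$, which affects only constants. From the first half, compute the eigenpairs $(\hat\varsigma_j^\ell,\hat\phi_j^\ell)$ of $\hat\Sigma^\ell=n^{-1}\sum_iZ_i^\ell\otimes Z_i^\ell$. Set $\hat\xi_j^\ell=\langle Z^\ell,\hat\phi_j^\ell\rangle/\sqrt{\hat\varsigma_j^\ell}$, or zero if $\hat\varsigma_j^\ell=0$. Define the *window*

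$$
W^\ell(k,J)=\{j:\ |j-k|<J,\ \hat\varsigma_j^\ell>\hat\varsigma_k^\ell/4\}.
$$

The next lemma concerns a single curve, so we drop $\ell$.

**Lemma 1** (Localization of a score). *Let Assumptions 1 and 2 hold, with $k\le s\le cn/L$ and $\varsigma_k>0$. With probability at least $1-C/n$, the following holds. For every $J\in\{1,\dots,s\}$ there is $U_J=\sum_{j\in W(k,J)}b_j\hat\xi_j$ with $\|b\|_2\le2$ and*

$$
\|\xi_k-U_J\|^2\le\frac{Cs^2L^3}{nJ}.\tag{2}
$$

*One may take $U_1=\pm\hat\xi_k$. Moreover, $\|\sum_{j\in W(k,s)}b_j\hat\xi_j\|^2\le12\|b\|_2^2$ for every vector $b$.*

The proof is in Appendix A.1. The lemma suggests expanding $h$ around the selected estimated scores and letting their neighbors supply the corrections. Fine details of $h$ are small, so they need only narrow windows. We allocate the windows by a rule of hyperbolic-cross type [17].

Fix a maximal half-width $J\in\{1,\dots,s\}$, with default $J=s$. Put $\rho=sL^2/\sqrt n$ and suppose that $\rho\le1$. Let $Q=\lfloor\log_2J\rfloor$, and let $M$ be the largest integer with

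$$
2^M\le\min\{n^{1/(2\nu+d)},\,1/\rho\}.
$$

A *block* $B$ consists of a level $\mu\in\{0,\dots,M\}$, an order $r\in\{0,\dots,R-1\}$, and $r$ pairs $(a_i,q_i)\in\{1,\dots,d\}\times\{1,\dots,Q\}$. With $|q|=\sum_iq_i$, define its size and dimension by

$$
\sigma_B=2^{-\mu\nu}(2^\mu\rho)^r2^{-|q|/2},\qquad D_B=2^{\mu d+|q|}.
$$

The block is *retained* if $D_B\le n\sigma_B^2$. In particular, all blocks with $r=0$ are retained.

For a candidate list $S$, let $\hat{\mathbf z}_S$ be its vector of estimated scores. Let $\mathbf w_{a,q}$ be the vector of scores $\hat\xi_j^{\ell_a}$ with $j\in W^{\ell_a}(k_a,2^q)$. Put $\Lambda_\mu=\frac{\pi}{2L}\mathbb Z^d\cap[-2^\mu,2^\mu]^d$. With primes denoting a second subject, define the kernel

$$
\mathcal K_S(Z,Z')=\sum_{B\text{ retained}}\Big\{\sum_{\omega\in\Lambda_\mu}\cos\langle\omega,\hat{\mathbf z}_S-\hat{\mathbf z}'_S\rangle\Big\}\prod_{i=1}^r\langle\mathbf w_{a_i,q_i},\mathbf w'_{a_i,q_i}\rangle .\tag{3}
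$$

Let $\mathcal H_S$ be its reproducing kernel Hilbert space, and let $\mathcal L_n(g)=n^{-1}\sum_i\{y_i-g(Z_i)\}^2$ be the loss on the second half of the sample. We solve

$$
\min_S\ \min_{g\in\mathcal H_S}\ \mathcal L_n(g)+n^{-1}\|g\|_{\mathcal H_S}^2\tag{4}
$$

and clip the solution to $[-L,L]$. We call the result $\hat f_J$ the *windowed kernel machine*. If $\rho>1$, we set $\hat f_J=0$.

## 3. Implementation and Algorithm

For fixed $S$, problem (4) is a least-squares kernel machine in the sense of Liu, Lin, and Ghosh [18], and it has a closed-form solution.

**Algorithm 1** The windowed kernel machine, for $\rho\le1$.

1. On the first half of the sample, diagonalize the Gram matrix of each functional predictor, and form the estimated scores and windows.
2. For each of the $(ps)^d$ lists $S$, form the matrix $\mathbf K_S$ of the kernel (3) on the second half.
3. With $\mathbf Y$ the vector of second-half outcomes, choose $\hat S$ to minimize $\mathbf Y^\top(\mathbf K_S+\mathbf I)^{-1}\mathbf Y$.
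4. Set $\hat{\boldsymbol\alpha}=(\mathbf K_{\hat S}+\mathbf I)^{-1}\mathbf Y$, and return $\sum_i\hat\alpha_i\mathcal K_{\hat S}(\cdot,Z_i)$ clipped to $[-L,L]$.

The quantity in Step 3 is $n$ times the inner minimum in (4), so the algorithm finds a global minimizer. There are at most $CL^R$ blocks, and $|\Lambda_\mu|\le CL^dn$. The running time is therefore polynomial in $n$ for fixed $(d,\nu,A)$. The fit involves at most $d$ functional predictors and at most $d(2J-1)$ estimated scores.

## 4. Theoretical Guarantees

We first give the limit that applies to every estimator.

**Theorem 1** (Minimax rate). *Under Assumptions 1–3,*

$$
c\Big(\delta_n+\frac sn\Big)\le\inf_{\hat f}\mathcal R(\hat f)\lesssim\delta_n+\frac sn .
$$

Next we consider sparse fits. A *dictionary* is a set of at most $n^{A+1}$ continuous linear functionals of $Z$, constructed from the observed curves without using the outcomes. The estimated FPC scores form a dictionary, and so do their smoothed or rotated versions.

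**Theorem 2** (Price of sparsity).

*(i) Let $1\le m\le cs/L$. For every rule that constructs a dictionary, there is a model in $\mathcal P$ under which, with probability at least $1/2$, every measurable function $g$ of $m$ dictionary elements satisfies*

$$
\|g-f\|^2\ge c\min\Big\{1,\frac{s^2}{nmL}\Big\}.
$$

*(ii) For $d\le m\le s$, some estimator using at most $m$ estimated FPC scores has $\mathcal R(\hat f)\lesssim\delta_n+s^2/(nm)$.*

Part (i) covers FKMR with any kernel, penalty and tuning, whenever the fit retains at most $m$ features. When $s/n$ is the dominant term in Theorem 1, a rate-optimal fit must retain about $s$ estimated scores, up to logarithms. This is so even though the true model involves only $d$ scores.

The upper bounds in Theorems 1 and 2 use exhaustive search. The next two theorems identify what can be done efficiently.

**Theorem 3** (Polynomial-time rate). *Under Assumptions 1–3, for $1\le J\le s$,*

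$$
\mathcal R(\hat f_J)\lesssim\delta_n+\frac{s^2}{nJ}+\Big(\frac{s^2}{n}\Big)^{\nu}.
$$

*In particular, $\mathcal R(\hat f_s)\lesssim\delta_n+s/n+(s^2/n)^\nu$.*

For the converse, consider independent pairs $(X_i,V_i)$ with $X_i\sim N(0,\mathbf I_w)$. Under the *null* law, $V_i$ is uniform on $[0,2\pi)$ and independent of $X_i$. Under the *planted* law, a unit vector $u\in\mathbb R^w$ is drawn uniformly once, and

$$
V_i=\sqrt{8\pi w}\,\langle u,X_i\rangle+w^{-b}G_i\pmod{2\pi},\tag{5}
$$

where the $G_i$ are independent standard normal variables.

**Assumption 4** (Hardness of CLWE). *For every fixed $b\ge1$, no randomized algorithm with running time polynomial in $w$ has acceptance probabilities under the two laws that differ by at least $1/10$ for all large $w$.*

By the main theorem of [15], such an algorithm would yield a polynomial-time quantum algorithm for the decisional shortest vector problem, within a polynomial approximation factor, on every lattice. Appendix B gives the correspondence of parameters.

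In the rest of this section, $s=n^{\kappa+o(1)}$ with $0<\kappa\le1$, and $s$ and $p$ are computable in time polynomial in $n$.

**Theorem 4** (Computational lower bound). *Under Assumption 4, no polynomial-time estimator satisfies $\mathcal R(\hat f)=O(n^{-\eta})$ with $\eta>\nu(1-2\kappa)_+$. This remains true if the curves are Gaussian, their eigenvalues are known, and $f$ depends on a single score of known index.*

The estimator in Theorem 4 is arbitrary. It need not be sparse or use principal components. Combining Theorems 1–4 gives the following.

**Corollary 1** (Exact exponents). *Let $\eta_0=2\nu/(2\nu+d)$. The supremum of the exponents $\eta$ for which risk $O(n^{-\eta})$ is attainable equals*

$$
\begin{aligned}
\eta_{\rm all}&=\min\{\eta_0,\ 1-\kappa\}&&\text{over all estimators},\\
\eta_{\rm poly}&=\min\{\eta_0,\ 1-\kappa,\ \nu(1-2\kappa)_+\}&&\text{in polynomial time, under Assumption 4},\\
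\eta_{\rm sparse}&=\min\{\eta_0,\ (1-2\kappa)_+\}&&\text{with a bounded number of estimated scores}.
\end{aligned}
$$

Finally, we consider the selection of whole curves. Define the importance of predictor $\ell$ by

$$
\tau_\ell=\mathbb E\operatorname{Var}\{f(Z)\mid Z^{\ell'},\ \ell'\ne\ell\}.
$$

A rule *screens at level $\tau$* if it returns at most $d$ predictors and these include every $\ell$ with $\tau_\ell\ge\tau$, with probability tending to one uniformly over $\mathcal P$.

**Corollary 2** (Functional predictor selection). *Screening at level $n^{-\eta}$ is possible for every $\eta<\eta_{\rm all}$, and is possible in polynomial time for every $\eta<\eta_{\rm poly}$. If $p\ge2d$ and Assumption 4 holds, no polynomial-time rule screens at level $n^{-\eta}$ with $\eta>\nu(1-2\kappa)_+$.*

Theorems 1–4 and Corollary 2 are proved in Appendices A.3–A.7, after two auxiliary lemmas in Appendix A.2.

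## 5. An Example

Table 2 evaluates Corollary 1 for a twice differentiable function of one score.

**Table 2.** Optimal exponents for $d=1$ and $\nu=2$.

| $\kappa$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.75 |
|---|---|---|---|---|---|---|
| $\eta_{\rm all}$ | 0.8 | 0.8 | 0.7 | 0.6 | 0.5 | 0.25 |
| $\eta_{\rm poly}$ | 0.8 | 0.8 | 0.7 | 0.4 | 0 | 0 |
| $\eta_{\rm sparse}$ | 0.8 | 0.6 | 0.4 | 0.2 | 0 | 0 |

Sparse selection attains the minimax exponent only up to $s=n^{1/10}$. The windowed kernel machine attains it up to $s=n^{1/3}$. Beyond that order a computational gap opens, and the windowed machine remains optimal among polynomial-time methods. At $s=\sqrt n$, the minimax rate is still about $n^{-1/2}$, but no efficient method attains any polynomial rate.

## 6. Conclusions

FPC analysis reduces sparse functional regression to ordinary sparse regression only when the relevant components have low order. At higher orders, a true score is spread over neighboring estimated scores. Selection should then operate on windows, with sparsity imposed on the window centers and on the functional predictors. A kernel machine built this way attains the best exponent available in polynomial time.

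The computational lower bounds depend on Assumption 4, and all other results are unconditional. The rates are worst-case rates. Our lower bounds use polynomially decaying eigenvalues, and Theorem 4 uses a weak oscillating signal, so geometric decay or a fixed regression function may permit better performance. We have also assumed fully observed curves and known $d$ and $\nu$. Noisy, discretely sampled curves remain a topic for further work.

## Appendix A. Technical Results and Proofs

### Appendix A.1. Proof of Lemma 1

Scores and windows are invariant under rescaling of the curve, so assume $\varsigma_k=1$. Write $\Delta=\hat\Sigma-\Sigma$.

*Step 1: Spectral sums.* For $l>j$, Assumption 2 gives

$$
\varsigma_l\le\varsigma_j\prod_{i=j}^{l-1}\Big(1-\frac1{Ai}\Big)\le\varsigma_j(j/l)^{1/A}.
$$

Since $1-x^{1/A}\ge(1-x)/A$ on $[0,1]$, it follows that

$$
|\varsigma_j-1|\ge\frac{\max(\varsigma_j,1)\,|j-k|}{A\max(j,k)}.\tag{A1}
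$$

Set $\beta_j=\varsigma_j/(|\varsigma_j-1|+1/k)$. Then $\beta_k=k$. By (A1), $\beta_j\le2Ak/|j-k|$ for the other $j\le2k$, and $\beta_j\le2A\varsigma_j$ for $j>2k$. Hence $\sum_j\beta_j\le CkL$.

*Step 2: Concentration.* We use Theorem 9 of [11]. For a centered sub-Gaussian element of a Hilbert space with covariance $\Gamma$, and for $x\ge1$, it gives, with probability at least $1-\exp(-x)$,

$$
\|\hat\Gamma-\Gamma\|_{op}\le C\Big\{\sqrt{\|\Gamma\|_{op}(\operatorname{tr}\Gamma+x\|\Gamma\|_{op})/n}+(\operatorname{tr}\Gamma+x\|\Gamma\|_{op})/n\Big\}.
$$

For $J\le k$, put $t=J/k$ and $H_t=|\Sigma-I|+tI$. The covariance of $H_t^{-1/2}Z$ has norm at most $k/J$ and trace at most $CkL$.

Call $J$ *admissible* if $k^2L/(nJ)\le c_0$. Take $c_0$ small, set $x=2L$, and use a union bound. With probability at least $1-1/n$, every admissible $J$ satisfies

$$
\|H_t^{-1/2}\Delta H_t^{-1/2}\|_{op}\le\frac1{8A}.\tag{A2}
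$$

The value $J=k$ is admissible because $k\le cn/L$.

For $\varsigma_j>0$, let $E_j=n^{-1}\sum_i\xi_{ij}\xi_{ik}-1\{j=k\}$. The summands are subexponential, so Bernstein's inequality gives $\|E_j\|_{L^{2q}}\le Cq/\sqrt n$ for $q\ge1$. Apply Minkowski's inequality and then Markov's inequality with $q=\log n$. With probability at least $1-1/n$,

$$
\|H_{1/k}^{-1/2}\Delta\phi_k\|^2=\sum_j\beta_jE_j^2\le CkL^3/n.\tag{A3}
$$

From now on, assume (A2) and (A3).

*Step 3: Reduction to a spectral tail.* Since $H_1\le2(\Sigma+I)$, inequality (A2) yields

$$
\tfrac34(\Sigma+I)\le\hat\Sigma+I\le\tfrac54(\Sigma+I).\tag{A4}
$$

In particular, $1/2\le\hat\varsigma_k\le3/2$. Every $j$ in a window therefore has $\hat\varsigma_j>1/8$, and

$$
\Big\|\sum_{j\in W(k,s)}b_j\hat\xi_j\Big\|^2\le\frac43\sum_jb_j^2(1+1/\hat\varsigma_j)\le12\|b\|_2^2 .
$$

This is the last assertion of the lemma.

Complete the $\hat\phi_j$ to an orthonormal eigenbasis, and put $o_j=\langle\hat\phi_j,\phi_k\rangle$. Define $U_J$ by the coefficients $b_j=\sqrt{\hat\varsigma_j}\,o_j$ for $j\in W(k,J)$. By (A4), $\|b\|_2^2\le\langle\phi_k,\hat\Sigma\phi_k\rangle\le3/2$, and

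$$
\|\xi_k-U_J\|^2\le\tfrac43T_J,\qquad T_J:=\sum_{j\notin W(k,J)}(\hat\varsigma_j+1)o_j^2\le\tfrac52 .
$$

We claim that

$$
T_J\le Ck^2L^3/(nJ)\qquad(1\le J\le k).\tag{A5}
$$

This implies (2) for all $J\le s$, because $T_J\le T_k$ for $J>k$ and $k\le s^2/J$. If $J$ is not admissible, (A5) follows from $T_J\le5/2$.

*Step 4: Proof of (A5) for admissible $J$.* By (A2), $\hat\Sigma$ lies between the operators $\Sigma\pm H_t/(8A)$. These are increasing functions of $\Sigma$, so the min–max principle gives

$$
|\hat\varsigma_j-\varsigma_j|\le(|\varsigma_j-1|+t)/(8A).
$$

If $|j-k|\ge J$, then (A1) gives $|\varsigma_j-1|\ge t/(2A)$, and hence $|\hat\varsigma_j-1|\ge t/(4A)$. The last inequality also holds if $\hat\varsigma_j\le\hat\varsigma_k/4\le3/8$. It therefore holds for every $j\notin W(k,J)$.

In the complexified space, put $z=1+\mathrm it$ and $v=(\hat\Sigma-z)^{-1}\Delta\phi_k$. Since $\Delta\phi_k=(\hat\Sigma-I)\phi_k$,

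$$
\langle v,(\hat\Sigma+I)v\rangle=\sum_j(\hat\varsigma_j+1)o_j^2\frac{(\hat\varsigma_j-1)^2}{(\hat\varsigma_j-1)^2+t^2}\ge\frac{T_J}{1+16A^2}.\tag{A6}
$$

The operator $H_t^{-1}(\Sigma-z)$ is normal, and its spectral values have modulus at least $1/\sqrt2$. By (A2), the inverse of $H_t^{-1/2}(\hat\Sigma-z)H_t^{-1/2}$ thus has norm at most $2$. Using $H_t\ge H_{1/k}$ and (A3), we obtain

$$
\langle v,H_tv\rangle\le4\|H_t^{-1/2}\Delta\phi_k\|^2\le CkL^3/n .
$$

By (A4) and $t\le1$, we have $\hat\Sigma+I\le\frac5{2t}H_t$. Substituting into (A6) proves (A5).

*Step 5: The case $J=1$.* Here $U_1=b_k\hat\xi_k$, and $b_k^2=1+E_k-\sum_{j\ne k}\hat\varsigma_jo_j^2$. Inequality (A3) gives $E_k^2\le CL^3/n$, so

$$
(|b_k|-1)^2\le(|E_k|+T_1)^2\le2E_k^2+5T_1\le Ck^2L^3/n .
$$

Since $\|\hat\xi_k\|^2\le12$, replacing $b_k$ by the nearer of $\pm1$ preserves (2). □

### Appendix A.2. Two Auxiliary Lemmas

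The first lemma is a standard risk bound. We apply it conditionally on the first half of the sample.

**Lemma A1.** *Let $\mathcal G$ be a union of at most $N$ classes. Suppose each is either a single function bounded by $L$, or a linear space of dimension at most $D$ whose members are clipped to $[-L,L]$. Let $g^*$ be a fixed square-integrable function and let $\tau\ge0$. If $\hat g\in\mathcal G$ satisfies $\mathcal L_n(\hat g)\le\mathcal L_n(g^*)+\tau$ whenever $\max_i|y_i|\le L$, then*

$$
\mathbb E\|\hat g-f\|^2\le2\|g^*-f\|^2+2\tau+CL^5(1+D+\log N)/n .
$$

**Proof.** Let $N_1$ bound the empirical $L^1$ covering numbers of $\mathcal G$ at radius $1/(40Ln)$. Theorems 9.4 and 9.5 of [19] give $\log N_1\le\log N+C(D+1)L$. For outcomes bounded by $L$, Theorem 11.4 of [19] states that, with probability at least $1-n^{-2}$,

$$
\|g-f\|^2\le2\{\mathcal L_n(g)-\mathcal L_n(f)\}+CL^4\log(nN_1)/n\quad\text{for all }g\in\mathcal G .
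$$

Apply this with the errors $\epsilon_i1\{|\epsilon_i|\le L-1\}$. They are centered, and they all coincide with the $\epsilon_i$ with probability at least $1-n^{-2}$.

Let $\mathcal A$ be the intersection of the two events. By the Cauchy–Schwarz inequality,

$$
\mathbb E[\{\mathcal L_n(g^*)-\mathcal L_n(f)\}1_{\mathcal A}]\le\|g^*-f\|^2+\mathbb E[\mathcal L_n(f)1_{\mathcal A^c}]\le\|g^*-f\|^2+C/n .
$$

On $\mathcal A^c$, the loss is at most $(L+1)^2$. The result follows. □

All lower bounds involving $s$ use one family of models. Fix integers $1\le w\le k\le s$, a number $0<\theta\le1/100$, and orthonormal functions $e_1,\dots,e_{2k}$. Let $P_0$ be the centered Gaussian law with covariance

$$
\Sigma_0=\sum_{j\le2k}j^{-2}e_j\otimes e_j .
$$

It satisfies Assumptions 1 and 2. For a unit vector $u\in\mathbb R^w$, define

$$
x_j=j\langle Z^1,e_j\rangle,\qquad X=(x_{k+1},\dots,x_{k+w}),\qquad\zeta_u=x_k+\theta\langle u,X\rangle .
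$$

When $Z^1\sim P_0$, the $x_j$ are independent standard normal variables.

**Lemma A2.** *There is a centered Gaussian law $P_u$, with the same eigenvalues as $P_0$, whose $k$th standardized score is $\zeta_u/N_u$ for some $N_u\in[1,2]$. Its covariance $\Sigma_u$ satisfies*

$$
\tfrac12\Sigma_0\le\Sigma_u\le\tfrac32\Sigma_0,\qquad\mathrm{KL}(P_u\|P_0)\le C\theta^2w^2/k^2.\tag{A7}
$$

**Proof.** Let $\psi_u=e_k+\theta\sum_{i\le w}u_i(1+i/k)e_{k+i}$ and $N_u=\|\psi_u\|$, so that $\zeta_u=k\langle Z^1,\psi_u\rangle$. Let $O$ be the plane rotation taking $e_k$ to $\psi_u/N_u$, and put $\Sigma_u=O\Sigma_0O^*$. This gives the stated eigenvalues and score.

The angle of rotation is at most $2\theta$, so $\|O-I\|_{HS}\le3\theta$. Both covariances preserve the span of $e_k,\dots,e_{k+w}$, and they agree on its orthogonal complement. On this span, $\Sigma_0=k^{-2}(I-F)$ with $\|F\|_{op}\le2w/k$, and $\Sigma_0^{-1}\le4k^2I$. Hence $\Xi=\Sigma_0^{-1/2}(\Sigma_u-\Sigma_0)\Sigma_0^{-1/2}$ satisfies

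$$
\|\Xi\|_{HS}\le4\|F-OFO^*\|_{HS}\le48\,\theta w/k\le\tfrac12 .
$$

This proves the operator bounds. It also gives $\mathrm{KL}(P_u\|P_0)=\frac12\operatorname{tr}\{\Xi-\log(I+\Xi)\}\le\frac12\|\Xi\|_{HS}^2$. □

For $\Omega\ge1$, let $\mathcal M(u,\Omega)$ be the model with independent curves $Z^1\sim P_u$ and $Z^2,\dots,Z^p\sim P_0$, and with regression function

$$
f_u=a_\Omega\sin(\Omega\zeta_u),\qquad a_\Omega=\tfrac12(2\Omega)^{-\nu}.
$$

The link $h(t)=a_\Omega\sin(\Omega N_ut_1)$ satisfies Assumption 3, so $\mathcal M(u,\Omega)\in\mathcal P$.

### Appendix A.3. Proof of Theorem 1

*Upper bound.* We show that for each $J\le s$, some estimator using at most $d(2J-1)$ estimated scores from at most $d$ curves satisfies

$$
\mathcal R(\hat f)\lesssim\delta_n+s^2/(nJ).\tag{A8}
$$

The theorem is the case $J=s$. If $s>cn/L$, the zero estimator suffices. Otherwise, we combine Lemma 1 with a net argument of the kind used for composite functions in [20].

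The functions allowed by Assumption 3, restricted to $[-L,L]^d$, have a uniform $\sqrt{\delta_n}$-net of log-cardinality at most $CL^d\delta_n^{-d/(2\nu)}=CL^dn\delta_n$ ([21], Theorem 2.7.1). We take its members bounded by one. Let $\mathcal G$ consist of the functions $g(\tilde U_1,\dots,\tilde U_d)$ obtained as follows:

- choose a list $S$ and a member $g$ of this net;
- for each $a$, choose $b$ from a $1/n$-net of the Euclidean ball of radius two, and let $\tilde U_a$ be $\sum_{j\in W^{\ell_a}(k_a,J)}b_j\hat\xi_j^{\ell_a}$ clipped to $[-L,L]$.

Then $\log|\mathcal G|\le C(L^dn\delta_n+JL)$. Let $\hat f$ minimize $\mathcal L_n$ over $\mathcal G$.

Suppose that the event of Lemma 1 holds for the $d$ true scores. The function $h$ is Lipschitz, and clipping changes a true score by at most $1/n$ in norm. By the last assertion of Lemma 1, rounding $b$ to the net costs at most $C/n$ in norm. Hence some $g^*\in\mathcal G$ has

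$$
\|g^*-f\|^2\le C\{\delta_n+s^2L^3/(nJ)\}.
$$

Lemma A1 and $J/n\le s^2/(nJ)$ now give (A8). The event on which Lemma 1 fails contributes $O(1/n)$.

*Lower bound.* The bound $c\delta_n$ is Stone's [22]. It follows by taking a known Gaussian law for $Z$ and letting $S$ consist of the first $d$ scores of $Z^1$. It remains to prove the bound $cs/n$ when $s$ exceeds a large constant.

Use $\mathcal M(u,1)$ with $k=w=s$ and $\theta^2=c_1s/n$, where $c_1$ is small. The Varshamov–Gilbert bound [23] gives at least $2^{s/8}$ unit vectors at mutual distance at least $1/2$. For two of them,

$$
f_u-f_{u'}=2a_1\cos\big(x_k+\theta\langle u+u',X\rangle/2\big)\sin\big(\theta\langle u-u',X\rangle/2\big).
$$

Under $P_0$, the event $1\le|\langle u-u',X\rangle|\le2$ has probability at least $c$. Given $X$, the cosine has modulus at least $1/2$ with probability at least $c$. Thus $P_0(|f_u-f_{u'}|\ge c_2\theta)\ge c_2$, where $c_2$ does not depend on $c_1$.

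By (A7) and Pinsker's inequality, $P_u$ and $P_{u'}$ are within total variation $C\theta$ of $P_0$. For small $c_1$, their minimum therefore gives this event mass at least $c_2/2$. Consequently, every function $g$ satisfies

$$
\|g-f_u\|_u^2+\|g-f_{u'}\|_{u'}^2\ge c\theta^2,\tag{A9}
$$

where $\|\cdot\|_u$ is the norm under $\mathcal M(u,1)$.

Take as reference the model with all curves drawn from $P_0$ and regression function $a_1\sin x_k$. By (A7), the divergence of the sample under $\mathcal M(u,1)$ from this reference is at most $Cn\theta^2=Cc_1s$. For small $c_1$, Fano's inequality shows that every estimator of $u$ has average error probability at least $1/2$. Apply this to a minimizer of $\|\hat f-f_u\|_u$ over the packing. By (A9), $\mathcal R(\hat f)\ge c\theta^2$. □

### Appendix A.4. Proof of Theorem 2

Part (ii) is (A8) with $J=\lfloor(m+d)/(2d)\rfloor$.

For part (i), use $\mathcal M(u,1)$ with

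$$
k=s,\qquad w=\lceil28(A+1)mL\rceil\le s,\qquad\theta^2=c_1\min\{1,s^2/(nw)\},
$$

and let $u$ be uniform on the sphere. Express each dictionary element in the standardized coordinates of all $p$ curves, and keep only its $w$ coefficients on $X$. Any $m$ elements then generate a subspace $\mathcal V\subset\mathbb R^w$ of dimension at most $m\le w/2$. Let $\mathcal E$ be the event that $\operatorname{dist}(u,\mathcal V)\le1/2$ for one of these subspaces.

For fixed $\mathcal V$, represent $u$ as a normalized Gaussian vector. With independent chi-squared variables,

$$
\begin{aligned}
P\{\operatorname{dist}(u,\mathcal V)\le\tfrac12\}&\le P(3\chi^2_{w-m}\le\chi_m^2)\le\mathbb E\exp\{(\chi_m^2-3\chi_{w-m}^2)/6\}\\
&=(3/2)^{m/2}2^{-(w-m)/2}\le\exp(-w/14).
\end{aligned}
$$

If the curves were drawn from $P_0$ independently of $u$, the probability of $\mathcal E$ would therefore be at most $n^{(A+1)m}\exp(-w/14)\le\exp(-w/28)$.

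By (A7), the actual joint law of $u$ and the curves has divergence at most $Cn\theta^2w^2/s^2\le Cc_1w$ from this product law. The data-processing inequality gives

$$
P(\mathcal E)\le\frac{Cc_1w+\log2}{w/28}\le\frac12
$$

for small $c_1$. Fix a vector $u$ for which $P(\mathcal E\mid u)\le1/2$.

Suppose that $\mathcal E$ fails, and choose any $m$ dictionary elements. For a new subject, Gaussian conditioning on them gives $\zeta_u=T+\sigma G$. Here $T$ is a centered Gaussian linear combination of the chosen elements, and $G\sim N(0,1)$ is independent of them. Since $\Sigma_u\ge\Sigma_0/2$,

$$
\sigma^2\ge\tfrac12\theta^2\operatorname{dist}(u,\mathcal V)^2\ge\theta^2/8 .
$$

A direct calculation gives

$$
\operatorname{Var}\{\sin(T+\sigma G)\mid T\}=\tfrac12\{1-\exp(-\sigma^2)\}\{1+\exp(-\sigma^2)\cos2T\}.
$$

As $\mathbb E\cos2T>0$, every function $g$ of the chosen elements satisfies $\|g-f_u\|^2\ge a_1^2\{1-\exp(-\sigma^2)\}/2\ge c\theta^2$. □

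### Appendix A.5. Proof of Theorem 3

Put $\Psi=\delta_n+\rho^2/J+\rho^{2\nu}$. It suffices to prove $\mathcal R(\hat f_J)\lesssim\Psi$. This is immediate if $\rho>1$, so assume $\rho\le1$. Condition on the first half of the sample, and suppose that the event of Lemma 1 holds for the $d$ true scores. Its complement contributes $O(L^2/n)$. We construct an approximation of $f$ in $\mathcal H_S$, where $S$ is the true list.

*Step 1: Decomposition of $h$.* Let $\chi$ be a smooth cutoff, equal to one on $[-1,1]^d$ and supported in $(-2,2)^d$. Let $\tilde h$ be the $4L$-periodic extension of $h\,\chi(\cdot/L)$. It satisfies the smoothness bounds of Assumption 3 with constant $C$. By Assumption 1, $\|f-\tilde h(\mathbf z_S)\|\le C/n$.

Let $\psi$ be a real Schwartz function whose Fourier transform equals one near zero and vanishes outside $[-1,1]^d$. Put $\psi_\mu=2^{\mu d}\psi(2^\mu\cdot)$. All moments of $\psi$ of positive order vanish, so Taylor's formula gives $\|\tilde h-\tilde h*\psi_\mu\|_\infty\le C2^{-\mu\nu}$.

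Define $h_0=\tilde h*\psi_0$ and $h_\mu=\tilde h*(\psi_\mu-\psi_{\mu-1})$ for $\mu\ge1$. Each $h_\mu$ is a trigonometric polynomial with frequencies in $\Lambda_\mu$. By Bernstein's inequality for such polynomials, its derivatives of order $r\le R$ satisfy

$$
\|\partial_{a_1}\cdots\partial_{a_r}h_\mu\|_\infty\le C2^{\mu(r-\nu)}.\tag{A10}
$$

The definition of $M$ gives

$$
2^{-2M\nu}\le C(\delta_n+\rho^{2\nu}),\qquad2^{Md}/n\le\delta_n.\tag{A11}
$$

*Step 2: Decomposition of the scores.* For $0\le q\le Q$, let $U^{(q)}=(U^{(q)}_a)_{a\le d}$ collect the approximations of Lemma 1 with half-width $2^q$. Then $U^{(0)}$ equals $\hat{\mathbf z}_S$ up to signs, and $\|\xi_{k_a}^{\ell_a}-U_a^{(q)}\|\le\rho2^{-q/2}$. Since $\tilde h$ is Lipschitz and $2^Q>J/2$, Step 1 gives

$$
\Big\|f-\sum_{\mu\le M}h_\mu(U^{(Q)})\Big\|^2\le C\Psi.\tag{A12}
$$

The increment $\Delta_{a,q}=U_a^{(q)}-U_a^{(q-1)}$ is a linear form in $\mathbf w_{a,q}$, with coefficients bounded by four. It is a linear functional of the single curve $Z^{\ell_a}$. Assumption 1 therefore gives

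$$
\|\Delta_{a,q}\|_{L^{2R}}\le C\|\Delta_{a,q}\|\le C\rho2^{-q/2}.\tag{A13}
$$

*Step 3: Taylor expansion.* Expand $h_\mu(U^{(Q)})$ around $U^{(0)}$ through order $R-1$, and substitute $U_a^{(Q)}-U_a^{(0)}=\sum_{q=1}^Q\Delta_{a,q}$. This produces one term for each block of level $\mu$:

$$
g_B=\frac1{r!}\,\partial_{a_1}\cdots\partial_{a_r}h_\mu(U^{(0)})\prod_{i=1}^r\Delta_{a_i,q_i}.
$$

By (A10), (A13) and Hölder's inequality, $\|g_B\|\le C\sigma_B$. This step needs no independence between curves. The remainder at level $\mu$ has norm at most

$$
C2^{\mu(R-\nu)}\rho^R=C\rho^\nu(2^\mu\rho)^{R-\nu}\le C\rho^\nu .
$$

Together with (A12), this gives $\|f-\sum_Bg_B\|^2\lesssim\Psi$.

*Step 4: Each block is either small or inexpensive to fit.* We claim that

$$
\min\{\sigma_B^2,\ D_B/n\}\le C\Psi\quad\text{for every block }B.\tag{A14}
$$

For $r=0$, this follows from (A11). For $r\ge1$, bound the minimum by the geometric mean, in which $|q|$ cancels:

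$$
\sigma_B\sqrt{D_B/n}=\frac{2^{\mu(d/2-\nu)}(2^\mu\rho)^r}{\sqrt n}\le\frac{2^{\mu(1+d/2-\nu)}\rho}{\sqrt n}.
$$

The right side is monotone in $\mu$, so it suffices to check the endpoints. At $\mu=0$, it equals $\rho/\sqrt n$, which is at most $\rho^2/J$ because $\rho\ge J/\sqrt n$. At $\mu=M$, it is at most

$$
2^{-M\nu}\sqrt{2^{Md}/n}\le2^{-2M\nu}+2^{Md}/n\le C\Psi,
$$

by $2^M\rho\le1$ and (A11). This proves (A14).

*Step 5: The risk.* Let $g^*$ be the sum of $g_B$ over the retained blocks. There are at most $CL^R$ blocks, and each discarded one has $\sigma_B^2\le C\Psi$ by (A14). Hence $\|g^*-f\|^2\lesssim\Psi$.

The kernel (3) is an inner product of feature vectors. The features of block $B$ are $\cos\langle\omega,\hat{\mathbf z}_S\rangle$ and $\sin\langle\omega,\hat{\mathbf z}_S\rangle$, for $\omega\in\Lambda_\mu$, each multiplied by one coordinate from every $\mathbf w_{a_i,q_i}$. There are at most $CL^dD_B$ of them. By (A14), the total number of features is at most some $D\lesssim n\Psi$, for every candidate list.

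By (A10) and $r<\nu$, the Fourier coefficients in each $g_B$ are bounded by $C$. Thus $g^*$ is a combination of the features with coefficients bounded by $C$, and $\|g^*\|_{\mathcal H_S}^2\le CD$.

Clipping cannot increase the empirical loss when $\max_i|y_i|\le L$. Lemma A1 therefore applies with $N=(ps)^d$ and $\tau=CD/n$, and it gives the result. □

### Appendix A.6. Proof of Theorem 4

Suppose that a polynomial-time estimator has $\mathcal R(\hat f)=O(n^{-\eta})$ with $\eta>\nu(1-2\kappa)_+$. Choose an integer $b$ such that

$$
b\min\{\kappa,1/2\}>1,\qquad\nu(1-2\kappa)_++5\nu/b<\eta .
$$

Given a CLWE instance of large dimension $w$, set

$$
n=w^b,\qquad k=\min\{s,\lfloor\sqrt n\rfloor\},\qquad\theta=\frac{k}{w^2\sqrt n},\qquad\Omega=\frac{\sqrt{8\pi w}}{\theta}.
$$

Then $w\le k\le s$, $\theta\le1/100$ and $\Omega\ge1$, so $\mathcal M(u,\Omega)\in\mathcal P$. Moreover,

$$
a_\Omega^2=c\,w^{-5\nu}(k^2/n)^\nu=n^{-\nu(1-2\kappa)_+-5\nu/b+o(1)},\qquad\text{so that}\quad n^{-\eta}=o(a_\Omega^2).\tag{A15}
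$$

*The reduction.* Take $n+1$ pairs $(X_i,V_i)$. Build $Z_i^1=\sum_{j\le2k}j^{-1}x_{ij}e_j$ by placing $X_i$ in coordinates $k+1,\dots,k+w$ and drawing the other coordinates independently from $N(0,1)$. Draw the other curves independently from $P_0$. For $i\le n$, put

$$
y_i=a_\Omega\sin(\Omega x_{ik}+V_i)+\epsilon_i,
$$

with fresh standard normal errors. Compute $\hat f$ from these $n$ subjects, and accept if

$$
\hat f(Z_{n+1})\sin(\Omega x_{n+1,k}+V_{n+1})>0 .
$$

This takes time polynomial in $w$ and does not use $u$.

*The null law.* The variable $V_{n+1}$ is uniform and independent of everything else. The acceptance probability is therefore at most $1/2$.

*The planted law.* Fix $u$. By (5),

$$
\Omega x_{ik}+V_i=\Omega\zeta_u(Z_i)+G_i/n\pmod{2\pi}.
$$

We compare the simulated data with $\mathcal M(u,\Omega)$ in two steps.

First, replace $y_i$ by $f_u(Z_i)+\epsilon_i$. Given the curves and the $G_i$, the divergence between the two outcome vectors is at most $\sum_{i\le n}G_i^2/(2n^2)$. By Pinsker's inequality, the law changes by $O(n^{-1/2})$ in total variation.

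Second, replace the law $P_0$ of $Z_1^1,\dots,Z_{n+1}^1$ by $P_u$, keeping the conditional law of the outcomes. By (A7), the divergence is at most

$$
C(n+1)\theta^2w^2/k^2=O(w^{-2}).
$$

Thus, uniformly in $u$, the training sample and $Z_{n+1}$ are jointly within total variation $o(1)$ of their law under $\mathcal M(u,\Omega)$. The variable $G_{n+1}$ is independent of them.

Under $\mathcal M(u,\Omega)$, Markov's inequality and (A15) give

$$
\hat f(Z_{n+1})/a_\Omega-\sin\{\Omega\zeta_u(Z_{n+1})\}\to0
$$

in probability, uniformly in $u$. Also, $\Omega\zeta_u$ is normal with variance at least one, so $P\{|\sin(\Omega\zeta_u)|\le x\}\le Cx$ for $x>0$. Since $G_{n+1}/n\to0$ in probability, both factors in the test have the sign of $\sin\{\Omega\zeta_u(Z_{n+1})\}$ with probability tending to one.

The acceptance probability under the planted law therefore tends to one. This contradicts Assumption 4. □

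### Appendix A.7. Proof of Corollary 2

The estimators in Theorems 1 and 3 depend on at most $d$ curves. Return those curves. If predictor $\ell$ is omitted, then $\|\hat f-f\|^2\ge\tau_\ell$. By Markov's inequality, the probability of omitting some predictor with $\tau_\ell\ge n^{-\eta}$ is at most $n^\eta\mathcal R(\hat f)$. This proves the positive statements.

For the converse, construct the training sample of Appendix A.6. Exchange the first predictor with one at a uniformly random position $\ell^*\in\{1,\dots,p\}$, and accept if the screening rule returns $\ell^*$.

Under the null law, the outcomes are independent of the curves, and the curves are independent with common law $P_0$. The data are then independent of $\ell^*$, so the acceptance probability is at most $d/p\le1/2$.

Under the planted law, the data are within total variation $o(1)$ of a model in $\mathcal P$ with

$$
\tau_{\ell^*}=\operatorname{Var}f_u=\tfrac12a_\Omega^2\{1-\exp(-2\Omega^2N_u^2)\}\ge a_\Omega^2/4\ge n^{-\eta}.
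$$

The acceptance probability then tends to one, which contradicts Assumption 4. □

## Appendix B. Discussion about the Model of Computation

A polynomial-time estimator is a randomized algorithm that receives the sample and the curves of a new subject, and returns a prediction in time polynomial in $n$. Real numbers are handled to polynomially many bits, and, as is customary, we do not track rounding errors. Algorithm 1 accesses curves only through their inner products, which are treated as given. The curves in the lower bounds lie in the span of at most $2s$ known functions, so they can be supplied through their coefficients. The hardness thus does not come from the cost of reading an infinite-dimensional input.

In the normalization of [15], a CLWE sample consists of $x\sim N(0,\mathbf I_w/(2\pi))$ and $\gamma\langle u,x\rangle+N(0,\beta^2/(2\pi))$ modulo one. Their theorem applies when $\beta\in(0,1)$, $\gamma\ge2\sqrt w$ and $\gamma/\beta$ is polynomially bounded. It gives a polynomial-time quantum reduction from the worst-case lattice problems GapSVP and SIVP, with polynomial approximation factors, to distinguishing such samples from samples whose second coordinate is uniform and independent. Equation (5) is the case $\gamma=2\sqrt w$ and $\beta=w^{-b}/\sqrt{2\pi}$, after rescaling. Only polynomial hardness is used.
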